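\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}

\title{A Memory Threshold for Online Joint Caching and Recommendations at a Single Cache}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In classical caching, a little extra memory makes up for not knowing the future: LRU with twice the memory pays at most twice the offline optimum. We ask how much memory is needed when the provider also chooses what to recommend. We consider a single cache, equal-sized contents, and an arbitrary request sequence fixed in advance. Each user accepts at most $\ell$ contents, and her loss of streaming experience is worth at most one fetch. The online policy has $c$ times the memory $k$ of the offline optimum. We show that the threshold is $c=\ell$. For fixed $\ell$ and $c$, the competitive ratio is constant if $c>\ell$ and $\Omega(\log k)$ if $c<\ell$. If $\ell$ is superpolylogarithmic and subpolynomial in $k$, the ratio is $k^{o(1)}$ at $c=(1+\varepsilon)\ell$ but at least $k^{1-o(1)}$ at $c=\ell^{1-\varepsilon}$, even with randomization and unlimited computation. For fixed $\ell\ge2$ and any fixed $c>1$, we give an exponential-time algorithm with ratio $O(k^{1-1/\ell}\log k)$. Improving this to $k^{o(1)}$ for all such $\ell$ and $c$ would rule out binary linear locally decodable codes with constantly many queries and polynomial length. Finally, if a small fixed additive loss per request is tolerated, the optimal ratio for $\ell=2$ and fixed $1<c<2$ is $\Theta(\log k)$.
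\end{abstract}

\begin{IEEEkeywords}
caching, recommendation systems, competitive analysis, resource augmentation, locally decodable codes
\end{IEEEkeywords}

\section{Introduction}

\subsection{Motivation}
A streaming provider that runs its own caches controls both what is stored near a user and what she is offered. Tsigkari and Spyropoulos~\cite{TS} captured the two decisions in a metric of streaming experience (MoSE) and gave a constant-factor approximation for maximizing it. In their model the demand is known, and the caches stay fixed between off-peak updates. They suggest dynamic policies, for conditions that vary or are unknown, as a direction for future work.

Without recommendations, the case for dynamic caching rests on a theorem of Sleator and Tarjan~\cite{ST}. If LRU has a constant factor $c>1$ more memory than a clairvoyant policy, then its cost is within a constant factor of that policy's cost on every request sequence. An operator can therefore replace a demand forecast by moderate over-provisioning.

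It is natural to ask whether this survives joint optimization. A recommender turns a request into a choice among, say, $\ell$ acceptable contents. This helps the online policy. It also helps the clairvoyant one, which can select a few contents that will suit many future users. Two facts are known for the basic case in which all $\ell$ contents are equally good. Without extra memory, a cache of size $k$ can achieve ratio $O(k\log(k\ell))$~\cite{Hwang}. With $\ell$ times the memory, a polynomial-time policy is competitive~\cite{Feuerstein}. An operator would provision somewhere between these extremes, and to our knowledge the value of memory in that range was not known.

\subsection{Our approach and contributions}
We study a single cache with equal-sized contents, and assume that a request can lose at most the cost of one fetch. We write $R(k,\ell,c)$ for the best randomized competitive ratio of a cache of size $ck$ against an offline cache of size $k$. Our approach relates this ratio to \emph{locally decodable codes} (LDCs). Codes give hard request sequences, and proofs that good codes do not exist can be turned into caching algorithms. Our contributions are the following (see also Table~\ref{tab:results}).

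\begin{itemize}
\item We locate the memory threshold. For fixed $\ell$ and $c$, a simple policy has a constant ratio if $c>\ell$, and every policy has ratio $\Omega(\log k)$ if $c<\ell$.

\item We show that, for longer lists, memory below the threshold barely helps. If $c=k^{o(1)}$ and $\ell\ge c(\log k)^a$ for a fixed $a>2$, then $R\ge k^{1-2/a-o(1)}$. Thus, for $(\log k)^{\omega(1)}\le\ell\le k^{o(1)}$, a factor $\ell^{1-\varepsilon}$ leaves the ratio at least $k^{1-o(1)}$, while a factor $(1+\varepsilon)\ell$ brings it down to $k^{o(1)}$.

\item For fixed $\ell\ge2$, any fixed $c>1$ allows the sublinear ratio $O(k^{1-1/\ell}\log k)$. If a fixed additive loss $\delta>0$ per request is tolerated, the exponent improves to $1-1/\lceil\ell/2\rceil$. For $\ell=2$, $1<c<2$ and small $\delta$, the resulting $O(\log k)$ is optimal. These algorithms take exponential time.

\item We explain the gap that remains for fixed $\ell\ge3$. A binary linear $\ell$-query LDC that encodes $H$ bits into $k$ bits forces ratio $\Omega(H)$ at some constant $c>1$. Hence a ratio $k^{o(1)}$ for all fixed $\ell$ and $c>1$ would give superpolynomial lower bounds for such codes.
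\end{itemize}

The lower bounds need no complexity assumption, and they hold with one recommendation per user.

\begin{table}[t]
\centering
\caption{Bounds on $R(k,\ell,c)$ as $k\to\infty$}\label{tab:results}
\setlength{\tabcolsep}{3pt}
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Width} & \textbf{Memory} & \textbf{Ratio} & \\ \hline
any $\ell$ & $c>\ell$ & $\le(\ell+1)c/(c-\ell)$ & Thm.~\ref{thm:above}\\ \hline
fixed $\ell\ge2$ & fixed $c>1$ & $O(k^{1-1/\ell}\log k)$ & Thm.~\ref{thm:entropy}\\ \hline
fixed $\ell\ge2$ & fixed $c<\ell$ & $\Omega(\log k)$ & Thm.~\ref{thm:below}\\ \hline
$\ell\ge c(\log k)^a$ & $c=k^{o(1)}$ & $\ge k^{1-2/a-o(1)}$ & Thm.~\ref{thm:long}\\ \hline
$\ell\ge3$ & $c\le c_0$ & $\ge(\log k)^{\omega(1)}$ & Cor.~\ref{cor:ldc}\\ \hline
\multicolumn{4}{l}{\scriptsize Here $a>2$ is fixed and $c_0>1$ is an absolute constant.}
\end{tabular}
\end{table}

\section{Problem Setup}

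\subsection{Cache and recommendations}
We use the single-cache case of~\cite{TS}. There is a finite catalogue $\mathcal K$ of equal-sized contents, one cache, and an origin that stores everything. Fetching a content into the cache costs $1$, and evictions are free.

At time $t$ a user arrives. Let $A_t$ be the set of contents whose utility $r_{ti}$ reaches her minimum recommendation quality. The provider recommends $N_t\le|A_t|$ of them, and she picks one uniformly. If the cache holds the set $S$, content $i$ is streamed with quality $s_t(S,i)$. This equals $s_{t1}$ for $i\in S$ and $s_{t0}$ otherwise, where $0\le s_{t1}-s_{t0}\le1$. The best MoSE that the recommender can offer is
\[
F_t(S)=\max_{Y\subseteq A_t,\,|Y|=N_t}\ \sum_{i\in Y}\Big(\frac{s_t(S,i)}{N_t}+\beta_t\varphi(r_{ti})\Big),
\]
where $\beta_t\varphi(\cdot)$ measures recommendation quality. The maximizing list is found by sorting~\cite{TS}. The experience lost because of the limited cache is $g_t(S)=F_t(\mathcal K)-F_t(S)$.

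\subsection{User model}
We will use only the following properties of this loss.

\begin{definition}[Request]
A request of \emph{width} $\ell$ is a pair $(A,g)$, where $|A|\le\ell$ and $g:2^{\mathcal K}\to[0,1]$ is non-increasing, with $g(S)=g(S\cap A)$ and $g(A)=0$. It is \emph{Boolean} if $g$ takes values in $\{0,1\}$. In that case, $S$ \emph{hits} the request if $g(S)=0$ and \emph{misses} it otherwise. It is a \emph{set request} if it is Boolean and is hit exactly by the sets that meet $A$.
\end{definition}

For example, a user with $N_t=1$, equal utilities on $A_t$, and qualities $s_{t1}=1$, $s_{t0}=0$ makes a set request. A user who ignores the recommendations and searches for a particular content makes a request of width $1$. Our algorithms handle all requests of width $\ell$, and our lower bounds use only set requests. Both therefore apply to the MoSE.

\subsection{Cost and competitive ratio}
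The cache starts at $S_0=\emptyset$. Request $t$ is served from $S_{t-1}$, and the policy then chooses $S_t$ knowing requests $1,\dots,t$. The cost of $T$ requests is
\[
\mathrm{cost}=\sum_{t=1}^T\big(g_t(S_{t-1})+|S_t\setminus S_{t-1}|\big).
\]
Let $OPT$ be the least cost of an offline schedule with $|S_t|\le k$. The online policy has capacity $K=\lfloor ck\rfloor$, where $c\ge1$.

\begin{definition}[Competitive ratio]
A randomized policy is \emph{$\rho$-competitive with tolerance $\delta\ge0$} if there is a constant $C_0$ such that every fixed request sequence satisfies
\[
\E[\mathrm{cost}]\le\rho\cdot OPT+\delta T+C_0 .
\]
We let $R_\delta(k,\ell,c)$ be the infimum of the values $\rho$ attainable on every catalogue for requests of width $\ell$. The usual competitive ratio is $R=R_0$, and $R\ge R_\delta$.
\end{definition}

\begin{remark}\label{rem:hwang}
In~\cite{Feuerstein,CV,Hwang}, a set request must be hit, and the policy moves before serving it. The costs in that model and in ours agree within a factor $2$. A miss can be replaced by a fetch that is then undone, and a step with a move adds at most one miss. Hence the ratio $(k+1)\ln(2k\ell)$ of~\cite{Hwang} gives $O(k\log(k\ell))$ for set requests here, with $c=1$.
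\end{remark}

\section{Algorithms and Analysis}

We start with two elementary lemmas.

\begin{lemma}\label{lem:boolean}
A guarantee $(\rho,\delta)$ for Boolean requests of width $\ell$ implies the same guarantee for all requests of width $\ell$.
\end{lemma}
\begin{proof}
Draw independent uniform $\theta_t\in[0,1)$ and give the policy the Boolean loss $\mathbf 1[g_t(S)>\theta_t]$. Since $S_{t-1}$ is independent of $\theta_t$, the policy has the same expected cost under both losses. So does every fixed schedule. Thus the expected optimum of the Boolean instance is at most $OPT$.
\end{proof}

In the rest of this section, requests are Boolean.

\begin{lemma}[Witness]\label{lem:witness}
If $S$ misses $(A,g)$, then the set $A\setminus S$, called the \emph{witness}, is nonempty and meets every set that hits the request.
\end{lemma}
\begin{proof}
If $S'$ avoids $A\setminus S$, then $S'\cap A\subseteq S$, and so $g(S')\ge g(S)=1$. The witness is nonempty because $A$ hits the request.
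\end{proof}

\subsection{Above the threshold}
With more than $\ell k$ memory, the provider can fetch every acceptable content. The analysis adapts the phase argument of~\cite{ST}; see also~\cite{Feuerstein}.

\begin{theorem}\label{thm:above}
If $c>\ell$, then $R(k,\ell,c)\le(\ell+1)c/(c-\ell)$.
\end{theorem}
\begin{proof}
Let $J=\lfloor ck/\ell\rfloor+1$. A phase starts with an empty cache. At each of its first $J-1$ misses, we fetch all of $A_t$. At the $J$-th miss, we empty the cache and end the phase. This respects the capacity and costs at most $(\ell+1)J$.

The $J$ witnesses of a phase are pairwise disjoint. For each of them, the offline schedule either misses the request or holds a content of the witness. It starts the phase with at most $k$ contents, so it pays at least $J-k\ge J(1-\ell/c)$.
\end{proof}

\subsection{Intuition on smaller caches}
For $c<\ell$, the policy has to guess the offline placement. Spare memory lets it repair a wrong guess by adding contents. It must abandon the guess only after $\Omega(k)$ disjoint witnesses have appeared against it. So much evidence can be seen in a short sketch of the guess. If guesses are drawn so that the sketch has maximum entropy, then refuting half of them removes a constant amount of entropy. The length of the sketch therefore bounds the number of cache reloads.

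\subsection{The Max-Entropy algorithm}
We fix $\ell\ge2$ and $c>1$, and let $k$ be large. Hidden constants may depend on $\ell$, $c$ and $\delta$. We set
\[
b=\Big\lfloor\frac{K-k}{2\ell}\Big\rfloor,\qquad k'=k+\ell b,\qquad n=\ell\binom{K+\ell}{\ell}.
\]
Then $b=\Theta(k)$, $k'+\ell b\le K$, and $\log n=O(\log k)$. The algorithm works in phases, each starting with an empty cache.

\subsubsection{A virtual catalogue}
A request is \emph{redundant} if it is hit by every set of at most $K$ contents that hits all earlier requests of the phase.

\begin{lemma}
A phase has at most $\binom{K+\ell}{\ell}$ non-redundant requests.
\end{lemma}
\begin{proof}
For the $i$-th such request, choose a set $S^i$ of size at most $K$ that hits the earlier requests and misses this one. Let $e^i$ be the witness. Then $|e^i|\le\ell$, $e^i\cap S^i=\emptyset$, and $e^i\cap S^j\ne\emptyset$ for $i<j$. The skew Bollob\'as theorem~\cite{Frankl} states that such a sequence has at most $\binom{K+\ell}{\ell}$ terms.
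\end{proof}

The algorithm ignores redundant requests. It gives the contents of the other requests names in $[n]=\{1,\dots,n\}$, in order of first appearance, and runs a virtual cache on $[n]$. The real cache holds the contents whose names are in the virtual cache.

The virtual cache will always hit all past non-redundant requests of the phase. The real cache then hits them too. By induction along the phase, it also hits every redundant request, including an arriving one. A name that is loaded before it is assigned causes at most one later fetch and one extra miss. Hence \emph{the real cost is at most twice the virtual cost}.

\subsubsection{Phases and epochs}
Let $\mathcal V$ be the family of subsets of $[n]$ of size at most $k'$ that hit all non-redundant requests of the phase so far. The phase ends when $\mathcal V$ becomes empty.

A \emph{sketch} assigns to each $S\subseteq[n]$ with $|S|\le k'$ a real positive semidefinite matrix $\sigma_S$ of trace $1$. For a distribution $\mu$ on such sets, we write $\sigma(\mu)=\E_{S\sim\mu}\sigma_S$. We let $\Ent(\sigma)=-\operatorname{tr}(\sigma\ln\sigma)$, and $\|\cdot\|_1$ denotes the trace norm. For diagonal matrices, these are the Shannon entropy and the $\ell_1$ norm.

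A phase is divided into \emph{epochs}. During an epoch, the \emph{follower} of a set $S$ starts at $S$ and adds all of $A_t$ whenever it misses request $t$. It is \emph{exhausted} at its $b$-th miss, so it never holds more than $k'+\ell b\le K$ contents. Algorithm~\ref{alg} takes as parameters a sketch and a time limit $L\le\infty$.

\begin{algorithm}[t]
\caption{Max-Entropy algorithm (one phase)}\label{alg}
\While{$\mathcal V\neq\emptyset$}{
Start an epoch. Choose, by a fixed rule, a distribution $\mu$ on $\mathcal V$ that maximizes $\Ent(\sigma(\mu))$\;
Draw an i.i.d.\ sequence of sets from $\mu$\;
\Repeat{$\mathcal V=\emptyset$, or the exhausted followers have $\mu$-mass at least $1/2$, or the epoch has served $L$ non-redundant requests}{
Set the virtual cache to the current state of the first non-exhausted follower in the sequence\;
Serve the next non-redundant request, and update $\mathcal V$ and all followers\;
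}
}
\end{algorithm}

A non-exhausted follower hits all past non-redundant requests of the phase, as required above. We call an epoch \emph{productive} if it ends with $\mathcal V\ne\emptyset$ and with exhausted mass at least $1/2$. By Lemma~\ref{lem:witness}, a productive epoch has the following property.
\begin{itemize}
\item[(W)] With probability at least $1/2$, the follower of $S\sim\mu$ is exhausted. Its $b$ witnesses are then pairwise disjoint, have size at most $\ell$, avoid $S$, and meet every member of the new $\mathcal V$.
\end{itemize}

\begin{definition}[Separating sketch]
A sketch is \emph{$(\Delta,\tau)$-separating} if two conditions hold. First, all values $\Ent(\sigma(\mu))$ lie in an interval of length $\Delta$. Second, after each productive epoch with distribution $\mu$, every distribution $\mu'$ on the new $\mathcal V$ satisfies $\|\sigma(\mu)-\sigma(\mu')\|_1\ge\tau$.
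\end{definition}

\begin{lemma}\label{lem:framework}
With a $(\Delta,\tau)$-separating sketch, the algorithm is $\frac{8K}{b}\big(1+\frac{4\Delta}{\tau^2}\big)$-competitive with tolerance $8K/L$.
\end{lemma}
\begin{proof}
\emph{Offline cost.} Consider a completed phase. Take the offline placement at its start, add all contents fetched offline during the phase, and add $A_t$ for each offline miss. This set hits all requests of the phase. If the offline cost were at most $b$, the set would have size at most $k'$, and its named part would lie in $\mathcal V$. So the offline cost exceeds $b$.

\emph{Cost of an epoch.} The epochs and their distributions depend only on the requests. When an epoch last selects a follower, the non-exhausted followers have mass above $1/2$. So the epoch uses at most $2$ followers in expectation. Each costs at most $K$ to load and at most $(\ell+1)b\le K$ to follow. We may thus charge each epoch an expected virtual cost of $4K$, or a real cost of $8K$.

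\emph{Number of epochs.} The quantum Pinsker inequality~\cite{Watrous} states that $\operatorname{tr}\sigma(\ln\sigma-\ln\bar\sigma)\ge\frac12\|\sigma-\bar\sigma\|_1^2$. Applying it to $\sigma$ and to $\sigma'$, with $\bar\sigma=(\sigma+\sigma')/2$, gives
\begin{equation}\label{eq:concave}
\Ent(\bar\sigma)\ge\frac{\Ent(\sigma)+\Ent(\sigma')}{2}+\frac{\|\sigma-\sigma'\|_1^2}{8}.
\end{equation}
Let $\mu$ and $\mu'$ belong to consecutive epochs of a phase. The mixture $(\mu+\mu')/2$ was a candidate when $\mu$ was chosen. By~\eqref{eq:concave},
\[
\Ent(\sigma(\mu'))\le\Ent(\sigma(\mu))-\tfrac14\|\sigma(\mu)-\sigma(\mu')\|_1^2 .
\]
Hence a phase has at most $4\Delta/\tau^2$ productive epochs. Every other epoch is the last one of its phase or contains $L$ requests. Epochs of the latter kind cost at most $8KT/L$ in total. The remaining cost of an unfinished last phase goes into $C_0$.
\end{proof}

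\subsection{Two sketches}
The first sketch comes from the sampling argument of Katz and Trevisan~\cite{KT}.

\begin{lemma}\label{lem:classical}
For $L=\infty$, there is a $(\Delta,\tau)$-separating sketch with $\Delta=O(k^{1-1/\ell}\log k)$ and $\tau=1-1/\mathrm e$.
\end{lemma}
\begin{proof}
Let $I\subseteq[n]$ contain each name independently with probability $p=b^{-1/\ell}$. Let $\sigma_S$ be the diagonal matrix given by the law of $(I,S\cap I)$. For $S\sim\mu$, the entropy of this pair is at least that of $I$, and exceeds it by at most the entropy of $S\cap I$. Listing the elements of $S\cap I$, followed by an end mark, is a prefix code over $n+1$ letters. So we can take $\Delta=(pk'+1)\ln(n+1)$.

After a productive epoch, consider the event that $I\setminus(S\cap I)$ meets every member of the new $\mathcal V$. It has probability $0$ under $\mu'$, since $S$ is itself such a member. Under $\mu$, it occurs whenever $I$ contains a witness of $S$. By (W), its probability is at least
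\[
\tfrac12\big(1-(1-p^\ell)^b\big)\ge\tfrac12(1-1/\mathrm e).
\]
The $\ell_1$ distance between the two laws is at least twice this.
\end{proof}

The second sketch examines two contents at once, as in the quantum argument of Kerenidis and de Wolf~\cite{KdW}. It needs witnesses that are shared by many followers, and the time limit provides them.

\begin{lemma}\label{lem:quantum}
Fix $\delta>0$, and let $L=\lceil8K/\delta\rceil$ and $h=\lceil\ell/2\rceil$. There is a $(\Delta,\tau)$-separating sketch with $\Delta=O(k^{1-1/h}\log k)$ and $\tau=\Omega(1)$.
\end{lemma}
\begin{proof}
Let $\psi_S\in\mathbb R^{n+1}$ be the unit vector with coordinates $\mathbf 1[i\in S]/\sqrt{k'}$ for $i\in[n]$ and last coordinate $\sqrt{1-|S|/k'}$. With $r=\lceil(k')^{1-1/h}\rceil$, we set
\[
\sigma_S=(\psi_S\psi_S^{\top})^{\otimes hr}.
\]
Entropy lies between $0$ and the logarithm of the dimension, so we can take $\Delta=hr\ln(n+1)$. Now fix a productive epoch.

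\emph{Step 1: shared witnesses.} At most $2^\ell L$ sets can be witnesses in this epoch. Let $w_e$ be the $\mu$-probability that the follower is exhausted and has witness $e$. By (W), $\sum_e w_e\ge b/2$, and $\sum_{e\ni i}w_e\le1$ for each name $i$. Call $e$ \emph{heavy} if $w_e\ge\theta:=b/(2^{\ell+2}L)$, and note that $\theta=\Omega(1)$. The heavy sets have total weight at least $b/4$.

Let $M$ be a maximal family of disjoint heavy sets. Every heavy set meets $\bigcup M$, so $|M|\ge b/(4\ell)$. A member of the new $\mathcal V$ meets all sets of $M$, so $|M|\le k'$. Let $f(S)$ count the sets of $M$ that avoid $S$. Then
\[
\E_\mu f\ge\theta|M|=\Omega(k),\qquad \E_{\mu'}f=0 .
\]

\emph{Step 2: pairs.} Split each $e\in M$ into parts $e_1,\dots,e_h$ of size at most $2$, possibly empty. Let $o_{ej}(S)=\mathbf 1[S\cap e_j\ne\emptyset]$ and $f_J=\sum_{e\in M}\prod_{j\in J}o_{ej}$. Then $f=\sum_{J\subseteq[h]}(-1)^{|J|}f_J$. Since $f_\emptyset$ is constant, some nonempty $J$ satisfies
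\begin{equation}\label{eq:gap}
|\E_\mu f_J-\E_{\mu'}f_J|=\Omega(k).
\end{equation}
We have $o_{ej}(S)=k'\,\psi_S^\top O_{ej}\psi_S$, where the matrix $O_{ej}$ is supported on the coordinates of $e_j$. It equals $\left(\begin{smallmatrix}1&-1/2\\-1/2&1\end{smallmatrix}\right)$ for a pair, $(1)$ for a singleton, and $0$ for an empty part. The parts are disjoint. Hence one orthonormal basis diagonalizes all the $O_{ej}$, and each basis vector has a nonzero eigenvalue for at most one of them.

In the corresponding product basis, the diagonal of $\sigma_S$ is the law of $hr$ independent basis vectors, where $v$ has probability $\langle v,\psi_S\rangle^2$. For one such vector, the eigenvalue of $O_{ej}$ lies in $[0,3/2]$ and has mean $o_{ej}(S)/k'$.

\emph{Step 3: a test.} Give each $j\in J$ its own group of $r_J=\lceil(k')^{1-1/|J|}\rceil\le r$ of these vectors. Let $Y_{ej}$ be the sum of the eigenvalues of $O_{ej}$ over group $j$, and let
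\[
U=\sum_{e\in M}\prod_{j\in J}Y_{ej}.
\]
Put $\pi=r_J/k'\le1$, so that $1/k'\le\pi^{|J|}\le2^h/k'$. Given $S$, the mean of $U$ is $\pi^{|J|}f_J(S)$. By~\eqref{eq:gap}, $|\E_\mu U-\E_{\mu'}U|=\Omega(1)$.

Given $S$, we also have $\E[Y_{ej}Y_{e'j}]\le\pi^2$ for $e\ne e'$, and $\E[Y_{ej}^2]\le\frac32\pi+\pi^2\le3\pi$. The groups are independent, so
\[
\E[U^2\mid S]\le|M|^2\pi^{2|J|}+|M|(3\pi)^{|J|}\le4^h+6^h .
\]
Let $P$ and $P'$ be the diagonals of $\sigma(\mu)$ and $\sigma(\mu')$ in the product basis. The Cauchy--Schwarz inequality gives
\[
|\E_\mu U-\E_{\mu'}U|^2\le2(4^h+6^h)\,\|P-P'\|_1 .
\]
Finally, the trace norm of a matrix is at least the $\ell_1$ norm of its diagonal. Thus $\|\sigma(\mu)-\sigma(\mu')\|_1=\Omega(1)$.
\end{proof}

\subsection{Guarantees and complexity}

\begin{theorem}\label{thm:entropy}
For fixed $\ell\ge2$, $c>1$ and $\delta>0$,
\begin{align*}
R(k,\ell,c)&=O\big(k^{1-1/\ell}\log k\big),\\
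R_\delta(k,\ell,c)&=O\big(k^{1-1/\lceil\ell/2\rceil}\log k\big).
\end{align*}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:framework} to the sketches of Lemmas~\ref{lem:classical} and~\ref{lem:quantum}, using $K/b=O(1)$. Then apply Lemma~\ref{lem:boolean}.
\end{proof}

The policy of Theorem~\ref{thm:above} is efficient. The Max-Entropy algorithm is not, since it optimizes over exponentially many placements. Some such obstacle is to be expected. Based on the Unique Games Conjecture, \cite{CV} gives evidence against polynomial-time competitive policies with a memory factor below $\ell$.

\section{Performance Limits}

We now give three scenarios that limit every policy, regardless of its running time. Each scenario is a random \emph{episode}, that is, a finite sequence of set requests divided into \emph{rounds}.

\begin{lemma}\label{lem:episode}
The following statements hold.
\begin{enumerate}
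\item[a.] Suppose that the placement at the start of a round misses $z$ requests of the round, and that no content lies in more than $z'$ of these. Then the policy pays at least $z/z'$ in the round.
\item[b.] Suppose that an episode always has at most $T_0$ requests, all hit by some set of at most $k$ contents. Suppose also that every deterministic policy of capacity $K$, from every initial placement, pays at least $\Lambda$ in expectation. Then $R_\delta\ge(\Lambda-\delta T_0)/k$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), each of the $z$ requests either is missed or contains a content fetched during the round. One fetch accounts for at most $z'$ requests.

For (b), concatenate $N$ independent episodes. The offline schedule loads the set of each episode in advance, and pays at most $kN+1$. Every randomized policy pays at least $\Lambda N$ in expectation. So $\Lambda N\le\rho(kN+1)+\delta T_0N+C_0$, and we let $N\to\infty$.
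\end{proof}

Below, $X$ denotes the online placement at the start of a round. It depends only on earlier rounds. All other new notation is local to its scenario.

\subsection{Scenario 1: fixed width}

\begin{theorem}\label{thm:below}
Fix $\ell\ge2$, $1\le c<\ell$, and $0\le\delta\le(1-c/\ell)^\ell/(2\ell)$. Then $R_\delta(k,\ell,c)=\Omega(\log k)$.
\end{theorem}
\begin{proof}
Let $m=\lfloor\frac12\log_\ell k\rfloor$, $J=\lfloor k/\ell^m\rfloor$, and $\Gamma=\Z_\ell^m\times\Z_\ell$. The catalogue is $[J]\times\Gamma$, of size $n=(1-o(1))\ell k$. There are $H=\lfloor m/(2\ell\log_2\ell)\rfloor$ rounds. In each round, we draw independent uniform shifts $w_i\in\Gamma$, for $i\in\Z_\ell$, and present the $n$ requests
\[
\{(u,z+w_i):i\in\Z_\ell\},\qquad u\in[J],\ z\in\Gamma .
\]

For $a\in\Z_\ell^m$, let $\chi_a(x,y)=y-\langle a,x\rangle$. Call the draw \emph{consistent} if some $a$ satisfies $\chi_a(w_i)=i$ for all $i$ in all rounds. In that case $[J]\times\ker\chi_a$ has at most $k$ contents and hits every request.

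Let $x_1,\dots,x_{\ell H}$ be the $\Z_\ell^m$-parts of all the shifts. If the draw is inconsistent, then the map $a\mapsto(\langle a,x_j\rangle)_j$ is not onto. So $\sum_j\lambda_jx_j=0$ for some nonzero $\lambda\in\Z_\ell^{\ell H}$. For fixed $\lambda$, the $m$ coordinates of this sum are independent and uniform on a nontrivial subgroup. Hence inconsistency has probability at most $\ell^{\ell H}2^{-m}\le2^{-m/2}$.

Let $\eta_u$ be the fraction of $\{u\}\times\Gamma$ outside $X$. The average of the $\eta_u$ is at least $\eta=1-ck/n$, which tends to $1-c/\ell$. By independence of the shifts and convexity, $X$ misses $|\Gamma|\sum_u\eta_u^\ell\ge n\eta^\ell$ requests of the round in expectation. It never misses more than $n$, and each content lies in at most $\ell$ requests.

We replace inconsistent draws by the empty episode. By Lemma~\ref{lem:episode}(a), we can take $\Lambda=(Hn/\ell)(\eta^\ell-2^{-m/2})$. With $T_0=Hn$, Lemma~\ref{lem:episode}(b) gives $R_\delta=\Omega(H)$.
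\end{proof}

Theorems~\ref{thm:above}--\ref{thm:below} give the following.

\begin{corollary}
For fixed $\ell\ge2$ and fixed $c\ne\ell$, the ratio $R(k,\ell,c)$ is bounded in $k$ if and only if $c>\ell$. For fixed $1<c<2$ and fixed $0<\delta\le(2-c)^2/16$, we have $R_\delta(k,2,c)=\Theta(\log k)$.
\end{corollary}

\subsection{Scenario 2: longer lists}
In this scenario, the offline placement encodes a random low-degree polynomial. Each round reveals one of its values. That value imposes new requests along every line through the revealed point, and hence all over the cache.

\begin{theorem}\label{thm:long}
Fix $a>2$. If $1\le c=k^{o(1)}$ and $\ell\ge c(\log k)^a$, then
\[
R(k,\ell,c)\ge k^{1-2/a-o(1)}.
\]
\end{theorem}

We first describe the episode and prove an intermediate result. Throughout, $k$ is large.

\subsubsection{Parameters}
Let $q$ be the largest power of $2$ not exceeding $(\log k)^a/(\log\log k)^2$. We set
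\begin{align*}
\lambda&=\lceil16c\rceil, & Q&=32\lambda,\\
r&=\lceil\log_2(4\lambda q)\rceil, & d&=\lfloor(q-1)/(4r)\rfloor,
\end{align*}
and $\Sigma=\F_q^r$. Let $m$ be the largest integer with $k/q^m\ge\lceil6Q\ln|\Sigma|\rceil$, and let $D=\lfloor k/q^m\rfloor$. Then $r=o(\log k)$ and
\begin{equation}\label{eq:params}
q^mD\le k\le2q^mD,\qquad q^m=k^{1-o(1)}.
\end{equation}

We fix functions $h_1,\dots,h_D:\Sigma\to[Q]$ such that any two distinct symbols collide under at most $2D/Q$ of them. Such functions exist. For random functions, the Chernoff bound shows that a given pair fails with probability at most $\exp(-D/(3Q))\le|\Sigma|^{-2}$.

\subsubsection{The episode}
The catalogue is $\F_q^m\times[D]\times[Q]$. A content $(x,i,\cdot)$ is said to lie \emph{at the point} $x$ and \emph{in the cell} $(x,i)$. Take $I\subseteq\F_q$ of size $\lfloor d/m\rfloor+1$. There is one round for each $z\in I^m$, so there are $H\ge(d/m)^m$ rounds.

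In round $z$, we draw an independent uniform $y_z\in\Sigma$. A \emph{curve} is a polynomial map $p:\F_q\to\Sigma$ of degree at most $d$ with $p(0)=y_z$. We fix a direction $v$ for each line through $z$. The \emph{trace} of $p$ on that line is
\[
\{(z+tv,\,i,\,h_i(p(t))):t\ne0,\ i\in[D]\}.
\]
A set of at most $\ell$ contents, all at points $z+tv$ with $t\neq0$, is \emph{valid} for the line if it meets the trace of every curve. The round presents all valid sets of all lines through $z$, in a fixed order.

By interpolation, some polynomial map $P:\F_q^m\to\Sigma$ of total degree at most $d$ satisfies $P(z)=y_z$ on $I^m$. Consider the placement $\{(x,i,h_i(P(x)))\}$, which has $q^mD\le k$ contents. On each line through $z$, it contains the trace of the curve $t\mapsto P(z+tv)$. So it hits every request of the episode.

\subsubsection{Analysis}
We call a point \emph{crowded} if $X$ has more than $\lambda D$ contents at it. A line through $z$ is \emph{sparse} if at most half of its $q-1$ other points are crowded.

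\begin{lemma}\label{lem:line}
For each sparse line, with probability at least $1/2$ over $y_z$, some valid set of the line is disjoint from $X$.
\end{lemma}
\begin{proof}
For an uncrowded point $x$, let $W_x$ be the set of $y\in\Sigma$ such that $(x,i,h_i(y))\in X$ for at least $D/2$ indices $i$. Then $|W_x|<4\lambda$. Otherwise, by inclusion--exclusion, $X$ would have at least
\[
4\lambda\cdot\frac D2-\binom{4\lambda}{2}\frac{2D}{Q}\ge\frac32\lambda D
\]
contents at $x$.

Let $W$ be the union of the $W_x$ over the uncrowded points $x\neq z$ of the line. Then $|W|<4\lambda q\le2^r$. There are $2^r$ multilinear monomials in $r$ variables, so some nonzero multilinear polynomial $G$ over $\F_q$ vanishes on $W$. We choose $G$ from $X$ and the line alone. By the Schwartz--Zippel lemma, $G(y_z)\ne0$ with probability at least $1-r/q\ge1/2$. Assume that this happens.

For each curve $p$, the polynomial $G(p(t))$ is nonzero at $t=0$ and has degree at most $rd\le(q-1)/4$. So $p(t)\in W$ for at most $(q-1)/4$ values of $t$. Hence $p(t)\notin W_{z+tv}$ for at least $(q-1)/4$ uncrowded points $z+tv$ with $t\ne0$. At each of these, the trace of $p$ lies outside $X$ in more than half of the cells. In total, it lies outside $X$ in at least $1/8$ of the $(q-1)D$ cells of the line.

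There are $q^{rd}\le q^{q/4}$ curves. Choose $w=\lceil2q\ln q\rceil$ cells of the line independently and uniformly. Since $q^{q/4}(7/8)^w<1$, there is a choice for which every trace lies outside $X$ in some chosen cell. Let $A$ consist of all contents of the chosen cells that are not in $X$. Then $A$ meets every trace, and
\[
|A|\le wQ=O\big(c(\log k)^a/\log\log k\big),
\]
which is at most $\ell$. So $A$ is valid.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
By~\eqref{eq:params}, $|X|\le2cq^mD$. So at most $2cq^m/\lambda\le(q^m-1)/4$ points are crowded. The lines through $z$ partition the other $q^m-1$ points, and there are at least $q^{m-1}$ such lines. At least half of them are therefore sparse.

Valid sets of different lines are disjoint. By Lemmas~\ref{lem:line} and~\ref{lem:episode}(a), each round costs at least $q^{m-1}/4$ in expectation. Lemma~\ref{lem:episode}(b) with $\delta=0$ gives
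\[
R\ge\frac{Hq^{m-1}}{4k}=H\,k^{-o(1)}.
\]
Finally, $d/m\ge q/(8rm)\ge q/(\log k)^2=q^{1-2/a-o(1)}$. By~\eqref{eq:params}, $H\ge k^{1-2/a-o(1)}$.
\end{proof}

\begin{corollary}\label{cor:jump}
Let $(\log k)^{\omega(1)}\le\ell\le k^{o(1)}$, and fix $\varepsilon\in(0,1)$. If $c\le\ell^{1-\varepsilon}$, then $R(k,\ell,c)\ge k^{1-o(1)}$. If $c\ge(1+\varepsilon)\ell$, then $R(k,\ell,c)=O(\ell)=k^{o(1)}$.
\end{corollary}
\begin{proof}
In the first case, Theorem~\ref{thm:long} applies for every fixed $a$. The second case follows from Theorem~\ref{thm:above}.
\end{proof}

\begin{observation}
For set requests, the exponent $1$ in Corollary~\ref{cor:jump} is optimal, by Remark~\ref{rem:hwang}. In this regime, multiplying the memory by $\ell^{1-\varepsilon}$ improves the best ratio by a factor of at most $k^{o(1)}$.
\end{observation}

\subsection{Scenario 3: locally decodable codes}

\begin{definition}
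An \emph{$(\ell,\gamma)$-code} with $H$ message bits and length $n$ is a linear map $\F_2^H\to\F_2^n$ with the following property. For each $j\in[H]$, there is a family $M_j$ of at least $\gamma n$ disjoint sets of at most $\ell$ coordinates, and the codeword bits in each of these sets always sum to the $j$-th message bit.
\end{definition}

This is the standard normal form. Every binary linear $\ell$-query LDC that tolerates a constant fraction of errors is such a code, with constant $\gamma>0$~\cite{KT,GKST}.

\begin{theorem}\label{thm:ldc}
Let $\ell\ge2$, and suppose that there is an $(\ell,\gamma)$-code with $H$ message bits and length at most $k$. If $1\le c\le1+\gamma/8$ and $0\le\delta\le\gamma/2^{\ell+5}$, then
\[
R_\delta(k,\ell,c)\ge\gamma H/32 .
\]
\end{theorem}
\begin{proof}
By repeating the code and appending zeros, we may assume that it has length $k$ and that $|M_j|\ge\gamma k/2$. The catalogue is $[k]\times\{0,1\}$. We draw a uniform message $u\in\F_2^H$, with codeword $x$. Round $j$ presents:
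\begin{itemize}
\item the request $\{(i,0),(i,1)\}$ for each $i\in[k]$;
\item the request $\{(i,1-v_i):i\in e\}$ for each $e\in M_j$ and each $v\in\{0,1\}^e$ whose parity differs from $u_j$.
\end{itemize}
The placement $\{(i,x_i):i\in[k]\}$ hits all requests, and each round has at most $2^\ell k$ of them.

Let $n_0$ and $n_2$ count the coordinates at which $X$ holds no content and both contents, respectively. If $n_0\ge\gamma k/16$, then $X$ misses that many disjoint requests of the first kind.

Otherwise, $k-n_0+n_2=|X|\le ck$ gives $n_0+n_2\le\gamma k/4$. So, on at least $\gamma k/4$ sets $e\in M_j$, the placement holds exactly one content per coordinate and defines a vector $v\in\{0,1\}^e$. Since $u_j$ is independent of $X$, the parity of $v$ is wrong with probability $1/2$. In that case $X$ misses the request of $(e,v)$. These requests are disjoint.

In both cases, the round costs at least $\gamma k/16$ in expectation. We apply Lemma~\ref{lem:episode}(b) with $\Lambda=\gamma kH/16$ and $T_0=2^\ell kH$.
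\end{proof}

\begin{corollary}\label{cor:ldc}
The following statements hold.
\begin{enumerate}
\item[a.] There is a constant $c_0>1$ such that, for $\ell\ge3$ and $c\le c_0$,
\[
R(k,\ell,c)\ge\exp\Big(\Omega\Big(\frac{(\log\log k)^2}{\log\log\log k}\Big)\Big).
\]
\item[b.] Fix $\ell\ge2$. If $R(k,\ell,c)=k^{o(1)}$ for every fixed $c>1$, then $(\ell,\gamma)$-codes with constant $\gamma$ have length superpolynomial in $H$.
\end{enumerate}
\end{corollary}
\begin{proof}
Efremenko~\cite{Efremenko} constructs binary linear $3$-query LDCs of length $\exp\exp(O(\sqrt{\log H\log\log H}))$. Together with Theorem~\ref{thm:ldc}, this gives (a). For (b), take $k$ equal to the code length.
\end{proof}

\begin{observation}
To our knowledge, the conclusion of (b) is open for every $\ell\ge3$. For even $\ell$, Theorems~\ref{thm:entropy} and~\ref{thm:ldc} together give $H=O(k^{1-2/\ell}\log k)$. This is the bound of~\cite{KdW}, restricted to linear codes. A smaller exponent in our bound on $R_\delta$, valid for all fixed $c>1$ and $\delta>0$, would thus improve that bound.
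\end{observation}

\section{Related Work}

\textbf{Caching and recommendations.} Static policies that use recommendations to improve caching appear in~\cite{Chatzi,Sermpezis}. The MoSE and its approximation algorithm are due to~\cite{TS}. In~\cite{Mhaisen}, recommendations serve as predictions for online caching, and the benchmark is a fixed placement. Our benchmark may change its placement, and every fetch is paid for.

\noindent\textbf{Paging with set requests.} Feuerstein~\cite{Feuerstein} introduced this problem and gave a $k\ell$-competitive policy with memory $k\ell$. Without extra memory, Chiplunkar and Vishwanathan~\cite{CV} proved randomized bounds $O(k^3\log\ell)$ and $\Omega(\log(k\ell))$. Hwang~\cite{Hwang} improved the upper bound to $(k+1)\ln(2k\ell)$. Laminar families of requests are treated in~\cite{Chrobak}. Error-correcting codes are used in~\cite{BJS} for a lower bound on generalized $k$-server without extra resources. In~\cite{BBLS}, covering problems are solved with competitive recourse by rounding fractional solutions. That approach pays the rounding factor in memory, whereas Theorem~\ref{thm:entropy} allows any fixed $c>1$.

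\noindent\textbf{Coding and learning theory.} Our two sketches adapt the LDC lower bounds of~\cite{KT} and~\cite{KdW}. A stronger bound for three queries is given in~\cite{AGKM}. In our setting the witnesses arrive online and differ from one placement to another, which is why we need the maximum-entropy rule and Step~1 of Lemma~\ref{lem:quantum}. Matrix entropy is a standard potential in online learning, for instance of quantum states~\cite{Aaronson}. A link between LDCs and the sampling of smooth functions appears in~\cite{BDG}. Scenario~1 is a variant of the Hadamard code. Scenario~2 combines local list decoding of Reed--Muller codes~\cite{STV} with the polynomial method for curves of Dvir and Wigderson~\cite{DW}.

\section{Conclusion}
We studied how much memory compensates for not knowing the future when a single cache and a recommender are operated jointly. For a fixed number $\ell$ of acceptable contents, the threshold for a bounded ratio is a memory factor of $\ell$. For superpolylogarithmic and subpolynomial $\ell$, a factor of $\ell^{1-\varepsilon}$ still leaves a nearly linear ratio. In the worst case, therefore, the demand knowledge assumed by static joint policies cannot be replaced by moderate over-provisioning.

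We have not determined $R$ for fixed $\ell$ and $1<c\le\ell$. For $\ell\ge3$ and $c$ close to $1$, a subpolynomial upper bound would require new lower bounds for codes. For $\ell=2$ and $1<c<2$, the ratio without tolerance lies between $\Omega(\log k)$ and $O(\sqrt k\log k)$. Closing this gap, and extending the algorithms to networks of caches, are directions for future work.

\end{document}
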